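\documentclass[12pt, parskip=full]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathcal{P}(\mathcal{S})}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{The Sharp Modulus of Continuity for Almost Sure Essentiality in Mean Field Games with Finite State and Action Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For mean field games with $S$ states, finitely many actions, Lipschitz transition rates and continuous rewards, \citet{NeumannEssential} showed that the games with only essential stationary equilibria form a residual set. We prove a finite-dimensional, measure-theoretic strengthening. A game is shifted by adding constants to its rewards and by redrawing each player's state from a given distribution at an arbitrarily small fixed rate. If the rewards have a concave modulus of continuity $\omega$, then Lebesgue almost every shift has only essential stationary equilibria, provided that $\int_0^1 (t/\omega(t))^{S-2}\,\mathrm{d}t/t=\infty$ in the case $S\ge3$ and $\liminf_{t\to0}\omega(t)/\sqrt t=0$ in the case $S=2$. With at least two actions, the statement fails for every other concave modulus. Residuality and density of the essential games follow as a corollary.
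\end{abstract}

\textbf{Keywords:} mean field game, essential equilibrium, genericity, modulus of continuity, Sard's theorem

\textbf{JEL Classifications:} C73, C62

\section{Introduction}

Mean field games, which go back to \citet{LL} and \citet{HMC}, model a continuum of players who interact through the distribution of their states. We consider the continuous time model of \citet{DGG} with finitely many states and actions, whose stationary equilibria were studied by \citet{NeumannStationary}. Rewards and transition rates are never known exactly, so an equilibrium is a credible prediction only if all nearby games have an equilibrium close to it. Following \citet{Fort} and \citet{WJ}, such an equilibrium is called essential. A game is essential if all of its stationary equilibria are.

The closest earlier result is Theorem 3.1 of \citet{NeumannEssential}: the essential games are residual and dense among the games with Lipschitz rates and continuous rewards. For results of this type on large static games see \citet{CT}. A category statement in a function space does not say whether a randomly perturbed game is essential, or even whether a given finite-dimensional family contains an essential game. Statements about Lebesgue almost all payoffs are known for finite normal form games \citep{Harsanyi} and finite stochastic games \citep{HL,DE}, where the equilibrium equations are smooth. In a mean field game these equations are only as regular as the data.

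This paper determines exactly which moduli of continuity of the rewards suffice. We shift a game by adding a constant $c_{ia}$ to each reward and by redrawing each player's state from a distribution $\nu$ at a fixed rate $\kappa>0$. Suppose that the rewards have a concave modulus $\omega$ with
\begin{equation}\label{eq:admissible}
\int_0^1\Big(\frac{t}{\omega(t)}\Big)^{S-2}\frac{\mathrm{d}t}{t}=\infty\quad\text{if }S\ge3,
\qquad
\liminf_{t\to0}\frac{\omega(t)}{\sqrt t}=0\quad\text{if }S=2,
\end{equation}
where $S$ is the number of states. We prove that the shifted game is then essential for almost every $(\nu,c)$. Only finitely many constants are randomized, but the equilibria withstand all uniformly small perturbations of the rate and reward functions. Conversely, if \eqref{eq:admissible} fails and there are at least two actions, we construct a game for which, at every small rate $\kappa$, the non-essential shifts have positive measure. Thus for $S\ge3$ the borderline modulus is $t\log^{1/(S-2)}(1/t)$. The positive result implies Neumann's theorem for the whole class of continuous rewards.

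As in Harsanyi's argument, we solve the equilibrium equations for the parameters. The main work is to replace Sard's theorem. We show that the values of a map $[0,1]^n\to\R^n$ that can be removed by arbitrarily small perturbations form a null set whenever $\int_0^1(t/\omega(t))^{n-1}\,\mathrm{d}t/t=\infty$. For Lipschitz maps this follows from Rademacher's theorem and the area formula. Our maps need not be differentiable anywhere, and we count intersections with random grids instead. Averaging over grids is an idea of \citet{FF}. The counterexample uses thin tubes that carry topological degree, like the dipoles of \citet{BCL}, and lets them branch, as in the use of branched transport by \citet{Bethuel}. Related examples are the singular surjection of \citet{Kaufman} and the homeomorphisms of \citet{GH}, whose Jacobian and degree have opposite signs.

Section \ref{sec:model} describes the model. Section \ref{sec:main} derives the almost sure result from the Sard-type theorem, which is proved in Section \ref{sec:sard}. Section \ref{sec:sharp} shows that \eqref{eq:admissible} is necessary.

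\section{Stationary Equilibria and Shifts of a Game}\label{sec:model}

Let $\mathcal S=\{1,\dots,S\}$ with $S\ge2$ be the set of states and $\mathcal A=\{1,\dots,A\}$ the set of actions, and fix a discount rate $\beta\in(0,1)$. We put $n=S-1$ and identify a distribution $m\in\PS$ with its first $n$ coordinates. Throughout, $|\cdot|$ is the maximum norm, $N_\rho$ denotes a $\rho$-neighbourhood, $\vol$ is Lebesgue measure and $I^n=[0,1]^n$.

A \textit{game} $\Gamma=(Q,r)$ consists of Lipschitz functions $Q_{ija}$ and continuous functions $r_{ia}$ on $\PS$ such that $Q_{ija}\ge0$ for $i\neq j$ and $\sum_jQ_{ija}=0$. Given the population distribution $m$, a player who uses action $a$ in state $i$ earns the reward $r_{ia}(m)$ and jumps to $j$ at rate $Q_{ija}(m)$. Players maximize their expected discounted reward. The set $\mathcal G$ of all games carries the metric $\|Q-Q'\|_\infty+\|r-r'\|_\infty$.

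A \textit{stationary strategy} is an element $\pi$ of $\mathcal P(\mathcal A)^S$. A \textit{stationary equilibrium} is a pair $(m,\pi)$ such that $\sum_{i,a}m_i\pi_{ia}Q_{ija}(m)=0$ for all $j$ and $\pi$ is optimal given $m$ from every initial state.

\begin{definition}
A stationary equilibrium $(m,\pi)$ of $\Gamma$ is \textit{essential} if for each $\epsilon>0$ all games in some neighbourhood of $\Gamma$ in $\mathcal G$ have a stationary equilibrium in $N_\epsilon(m,\pi)$. The game $\Gamma$ is \textit{essential} if this holds for each of its stationary equilibria.
\end{definition}

For a deterministic strategy $d:\mathcal S\to\mathcal A$ let $Q^d=(Q_{ijd(i)})_{i,j}$ and $r^d=(r_{id(i)})_i$. Its value is $V^d=(\beta\,\mathrm{Id}-Q^d)^{-1}r^d$. Suppressing $d$ in the notation, we define the following functions of $m$:
\begin{gather*}
g_{ia}=r_{ia}-r_{id(i)}+\sum_{j\in\mathcal S}(Q_{ija}-Q_{ijd(i)})V^d_j,\\
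F=\Big(\sum_{i\in\mathcal S}m_iQ_{ijd(i)}\Big)_{j\le n},\qquad
M_{ia}=(Q_{ija}-Q_{ijd(i)})_{j\le n}.
\end{gather*}

\begin{lemma}\label{lem:criterion}
Let $\pi_{id(i)}>0$ for all $i$. Then $(m,\pi)$ is a stationary equilibrium if and only if
\begin{gather}
g_{ia}(m)\le0\text{ for all }i,a,\text{ with equality if }\pi_{ia}>0,\label{eq:opt}\\
F(m)+\sum_{i,a}m_i\pi_{ia}M_{ia}(m)=0.\label{eq:stat}
\end{gather}
\end{lemma}

\begin{proof}
Equation \eqref{eq:stat} is the stationarity condition, whose last coordinate is redundant. The optimal value $V^*$ is the unique solution of $\beta V_i=\max_a(r_{ia}+\sum_jQ_{ija}V_j)$, and a stationary strategy is optimal if and only if it uses only maximizing actions \citep[Theorem 3.2 and its proof]{NeumannStationary}. If $\pi$ is optimal, then so is $d$, which gives $V^d=V^*$ and \eqref{eq:opt}. Conversely, \eqref{eq:opt} says that $V^d$ solves the optimality equation and that $\pi$ uses only maximizing actions.
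\end{proof}

\begin{definition}
Fix $\kappa>0$. Let $\Theta$ be the set of pairs $\theta=(\nu,c)$, where $\nu\in\PS$ has full support and $c\in\R^{\mathcal S\times\mathcal A}$. The \textit{shift} $\Gamma_\theta$ of $\Gamma=(Q,r)$ is the game with rates $Q_{ija}+\kappa(\nu_j-\delta_{ij})$ and rewards $r_{ia}+c_{ia}$.
\end{definition}

A \textit{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. In particular, $\omega(t)/t$ is nonincreasing. A map $f$ is \textit{$\omega$-continuous} if $|f(x)-f(x')|\le C\omega(|x-x'|)$ for some $C$. Lipschitz maps on bounded sets are $\omega$-continuous for every $\omega$. We call $\omega$ \textit{admissible} if it satisfies \eqref{eq:admissible}. This is equivalent to the pair of conditions
\begin{gather}
\int_0^1\Big(\frac{t}{\omega(t)}\Big)^{n-1}\frac{\mathrm{d}t}{t}=\infty,\label{eq:int}\\
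\liminf_{t\to0}\frac{\omega(t)^{n+1}}{t^n}=0.\label{eq:dim}
\end{gather}
Indeed, \eqref{eq:int} always holds for $n=1$. For $n\ge2$ it implies \eqref{eq:dim}, because a lower bound of order $t^{n/(n+1)}$ for $\omega$ makes the integral converge.

\section{Almost Every Shift is Essential}\label{sec:main}

Our first main result requires neither differentiability nor irreducibility.

\begin{theorem}\label{thm:main}
Let $\omega$ be an admissible modulus, let $\Gamma\in\mathcal G$ have $\omega$-continuous rewards and let $\kappa>0$. Then $\Gamma_\theta$ is essential for Lebesgue almost every $\theta\in\Theta$.
\end{theorem}

Let $f$ be a continuous map from a cube to $\R^k$. A point $y\in\R^k$ is \textit{avoidable} for $f$ if $f$ is a uniform limit of continuous maps that do not take the value $y$. By translating the approximating maps one sees that this condition is closed in the pair $(f,y)$. Let $Z(f)$ be the compact set of avoidable points that lie in the image of $f$. These are the unstable values of \citet{HW}. The following theorem is proved in Section \ref{sec:sard}.

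\begin{theorem}\label{thm:sard}
If the modulus $\omega$ satisfies \eqref{eq:int} and $f:I^n\to\R^n$ is $\omega$-continuous, then $\vol Z(f)=0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Step 1: The effect of a shift.}

Fix $d$, and let $F$ and $M_{ia}$ refer to $\Gamma$. The shift leaves $M_{ia}$ unchanged and replaces $F(m)$ by $F(m)+\kappa(\nu-m)$. The value of $d$ in $\Gamma_\theta$ differs from $((\beta+\kappa)\mathrm{Id}-Q^d)^{-1}(r^d+c^d)$ by a multiple of $(1,\dots,1)$, which does not affect $g_{ia}$. Hence in $\Gamma_\theta$ we have
\[
g_{ia}(m)=c_{ia}-h_{ia}(m)\qquad\text{for }a\ne d(i),
\]
where $h_{ia}$ is $\omega$-continuous and depends on $\theta$ only through $c^d=(c_{id(i)})_i$. Moreover, all equilibrium distributions of $\Gamma_\theta$ have full support, since all its off-diagonal rates are positive.

Below, $T$ is a set of $k$ pairs $(i,a)$ with $a\neq d(i)$, and $M_T$ is the matrix with columns $M_{ia}$, $(i,a)\in T$.

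\textit{Step 2: Degenerate equilibria occur only for a null set of shifts.}

Let $k\ge1$ and let $T'\subset T$ have $k-1$ elements. Consider the $\sigma$-compact set of all $\theta$ such that
\begin{equation}\label{eq:degenerate}
(c_T,\kappa\nu)=\big(h_T(m),\ \kappa m-F(m)-M_{T'}(m)x\big)
\quad\text{for some }m\in\PS,\ x\in\R^{T'}.
\end{equation}
Fix $c^d$ and restrict $x$ to a bounded set. Cover $\PS$ by $O(t^{-n})$ cubes of side $t$ and the range of $x$ by $O(\omega(t)^{1-k})$ cubes of side $\omega(t)$. The right-hand side maps each product of two cubes to a subset of $\R^{k+n}$ of diameter $O(\omega(t))$. Its image therefore has measure $O(\omega(t)^{n+1}/t^n)$, and is null by \eqref{eq:dim}. By Fubini's theorem, \eqref{eq:degenerate} holds only for a null set of $\theta$.

\textit{Step 3: Reduction to $n$ equations.}

Let $R\subseteq\{1,\dots,n\}$ have $k$ elements. Let $P$ be a closed cube with rational vertices in the interior of $\PS$ on which the submatrix $M_{RT}$ formed by the rows in $R$ is invertible. For any game with this invertibility property we define on $P$, using the functions of that game,
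\[
x(m)=-M_{RT}(m)^{-1}F_R(m),\qquad
\Psi(m)=\big(g_T(m),\ F_{R^c}(m)+M_{R^cT}(m)x(m)\big)\in\R^n.
\]
Empty blocks are omitted. Both maps depend continuously on the game in the uniform norm. By Step 1, the map belonging to $\Gamma_\theta$ has the form
\[
\Psi_\theta(m)=(c_T,\kappa\nu_{R^c})-f(m),
\]
where $f$ is $\omega$-continuous and depends on $\theta$ only through $(c^d,\nu_R)$. The set of all $\theta$ with $0\in Z(\Psi_\theta)$ is closed in $\Theta$. It is null by Theorem \ref{thm:sard} and Fubini's theorem.

\textit{Step 4: Conclusion.}

Let $\theta$ lie outside the countably many null sets of Steps 2 and 3. Let $(m,\pi)$ be a stationary equilibrium of $\Gamma_\theta$ and let $\epsilon>0$. Choose $d$ with $\pi_{id(i)}>0$ for all $i$, and put $T=\{(i,a):a\ne d(i),\ g_{ia}(m)=0\}$. If the columns of $M_T(m)$ were dependent, or if $\pi_{ia}=0$ for some $(i,a)\in T$, then \eqref{eq:opt} and \eqref{eq:stat} would give \eqref{eq:degenerate} for some $T'$. So $M_{RT}(m)$ is invertible for some $R$, and $x_{ia}(m)=m_i\pi_{ia}>0$ on $T$.

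For $m'$ near $m$ let $\pi(m')$ put weight $x_{ia}(m')/m'_i$ on $(i,a)\in T$ and the remaining weight in state $i$ on $d(i)$. Choose a rational cube $P\ni m$ so small that the following hold for all $m'\in P$:
\begin{itemize}
\item $M_{RT}(m')$ is invertible and all these weights are positive,
\item $g_{ia}(m')<0$ for all $(i,a)\notin T$ with $a\ne d(i)$,
\item $(m',\pi(m'))\in N_\epsilon(m,\pi)$.
\end{itemize}
By compactness these properties persist for all games close to $\Gamma_\theta$. Since $\Psi_\theta(m)=0$ and $0\notin Z(\Psi_\theta)$, the map $\Psi$ of every sufficiently close game has a zero $m'\in P$. By Lemma \ref{lem:criterion}, $(m',\pi(m'))$ is a stationary equilibrium of that game.
\end{proof}

The first part of the next corollary is Theorem 3.1 of \citet{NeumannEssential}.

\begin{corollary}\label{cor:generic}
(i) The essential games form a dense $G_\delta$-set in $\mathcal G$.

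(ii) Let $(Q,r)$ be as in Theorem \ref{thm:main}. Then $(Q+q,r+c)$ is essential for almost every pair of constant rates $q$ with positive off-diagonal entries and constant rewards $c$.
\end{corollary}

\begin{proof}
The essential games are the points at which the equilibrium set is continuous in the Hausdorff metric \citep[proof of Theorem 3.1, Steps 1 and 2]{NeumannEssential}, so they form a $G_\delta$-set. For density, approximate the rewards by Lipschitz functions and apply Theorem \ref{thm:main} with small $\kappa$ and $c$.

For (ii), note that the exceptional set is Borel by (i). Apply Theorem \ref{thm:main} to every game $(Q+q,r)$. By Fubini's theorem there is a $\nu$ such that $(Q+q,r)_{(\nu,c)}$ is essential for almost every $(q,c)$. This proves the claim among the rates with all off-diagonal entries larger than $\kappa$. Now let $\kappa\to0$.
\end{proof}

\begin{remark}
The arXiv version of \citet{NeumannEssential} deduces density from Baire's theorem. However, $\mathcal G$ is not complete, because a uniform limit of Lipschitz rates need not be Lipschitz. The proof above does not use completeness.
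\end{remark}

\section{Unstable Values Form a Null Set}\label{sec:sard}

This section proves Theorem \ref{thm:sard}. For $n=1$ the intermediate value theorem shows that $Z(f)\subseteq\{\min f,\max f\}$, so let $n\ge2$. The letter $C$ denotes constants that depend only on $n$. The idea is that a map with many unstable values has to fold at every scale, and that the folds use up volume in the domain.

We begin with a lemma that adds up contributions from different scales. A \textit{$u$-grid} is the subdivision of $\R^n$ into closed cubes whose vertex set is a translate of $u\Z^n$. Its \textit{random coarsening} is the $2u$-grid obtained by keeping every second hyperplane in each coordinate direction, with the $n$ choices made by independent fair coins. Given a finite set $X$, a cube is \textit{occupied} if it contains a point of $X$. The \textit{weight} of an occupied cube of a $u$-grid is $u/\rho$, where $\rho$ is the distance from its centre to the nearest centre of another occupied cube of that grid. The weight is $0$ if there is no other.

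\begin{lemma}\label{lem:packing}
Start with a grid whose hyperplanes miss $X$ and coarsen it repeatedly and independently. Let $W_u$ be the total weight in the resulting $u$-grid. Then $\sum_u\E W_u\le C\,\#X$.
\end{lemma}

\begin{proof}
Let $O_u\le\#X$ be the number of occupied cubes. Fix $i_0$ with $2^{i_0}\ge2n$, let $i\ge0$ and put $u'=2^{i+i_0}u$. Given the $u$-grid, two of its cubes whose centres have distance at most $2^iu$ lie in the same cube of the $u'$-grid with probability at least $1/2$. At most $2(O_u-O_{u'})$ occupied cubes share their $u'$-cube with another one. So the expected number of cubes of weight at least $2^{-i}$ is at most $4\E(O_u-O_{u'})$. The sum of these bounds over $u$ telescopes to at most $4(i+i_0)\#X$. Multiply by $2^{1-i}$ and sum over $i$.
\end{proof}

The next lemma is the central estimate. Put $\eta=8^{-n}/2$.

\begin{lemma}\label{lem:key}
Let $f:I^n\to\R^n$ be continuous, let $U$ be its set of avoidable points, and let $Y\subseteq f(I^n)$ be compact with $\vol Y=1$. Let $L\ge1$, $\epsilon\in[0,1]$ and $t=2^{-K}$ with an integer $K\ge0$. Call the closed dyadic cubes of side $t$ in $I^n$ pixels, and assume that
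\begin{itemize}
\item[(a)] $\diam f(P)\le Lt$ and $\vol(f(P)\cap Y)\le(1+\epsilon)t^n$ for every pixel $P$,
\item[(b)] $\vol(N_\rho(y)\setminus U)\le\eta\rho^n$ for all $y\in Y$ and $0<\rho\le1$.
\end{itemize}
Then $K+1\le C(\epsilon L^{n-1}+L^{n-3/2})$.
\end{lemma}

\begin{proof}
We may assume that $L$ is a power of two. Put $\sigma=Lt$. Let $\mathcal U$ be the set of dyadic numbers $u=2^{-i}$ with
\[
C_1L^{2n}t\le u\le(C_1L^n)^{-1},
\]
where $C_1=C_1(n)\ge16$ is chosen in Step 4. The constants $C$ in Steps 1 to 5 do not depend on $C_1$. Since $\#\mathcal U\ge K-3n\log_2L-2\log_2C_1-1$, it suffices to prove
\begin{equation}\label{eq:goal}
\#\mathcal U\le C(\epsilon L^{n-1}+L^{n-2}).
\end{equation}
We may assume that $\mathcal U$ is nonempty. Note that $16\sigma\le u\le1/16$ for $u\in\mathcal U$.

\textit{Step 1: An approximation that misses many vertices.}

Call $v\in\sigma\Z^n$ \textit{free} if the open cube $D_v=N_{\sigma/2}(v)$ meets $U$. We construct a smooth map $h$ with $|h-f|\le2\sigma$ on $I^n$ such that $h(I^n)$ contains no free vertex.

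For each of the finitely many free $v$ for which $D_v$ meets $f(I^n)$ pick $y_v\in D_v\cap U$. Choose $0<\delta<\sigma/2$ with $N_{3\delta}(y_v)\subseteq D_v$ for all of them. Choose continuous maps $f_v$ that miss $y_v$ and satisfy $|f_v-f|<\delta$. Let $\chi_v:I^n\to[0,1]$ be continuous, equal to $1$ where $|f-y_v|\le\delta$ and equal to $0$ where $|f-y_v|\ge2\delta$. These functions have disjoint supports, so $f+\sum_v\chi_v(f_v-f)$ is $\delta$-close to $f$ and misses every $y_v$. Compose this map with a homeomorphism that preserves these cubes $D_v$, takes $y_v$ to $v$ and is the identity elsewhere. The result misses all free vertices, and so does a close polynomial approximation $h$.

After a small generic translation, $h$ is transverse to all faces of the grid $\sigma\Z^n$. Preimages under $h$ are always taken in $I^n$. Note that $\diam h(P)\le5\sigma$ for every pixel $P$.

\textit{Step 2: Few pixels meet the preimage of a wild edge.}

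Let $D=C_0L^n$ with a large constant $C_0=C_0(n)$. An edge $e$ of the grid $\sigma\Z^n$ is \textit{tame} if both endpoints are free and $h^{-1}(e)$ meets at most $D$ pixels. Otherwise it is \textit{wild}. Let $\mathcal W$ be the set of pixels that meet the preimage of a wild edge, and put $w=t^n\#\mathcal W$. We claim that $w\le2\epsilon$.

If $h(P)$ meets $e$, then $f(P)$ lies within distance $4\sigma$ of each endpoint $v$ of $e$. If in addition $f(P)$ contains some $y\in Y$, then $D_v\subseteq N_{5\sigma}(y)$, and (b) shows that $v$ is free. So if $P\in\mathcal W$ and $f(P)$ meets $Y$, then $h(P)$ meets an edge whose preimage meets more than $D$ pixels. There are at most $C\#\mathcal W/D$ such edges, because each $h(P)$ meets at most $C$ edges. Hence the images under $f$ of the pixels in $\mathcal W$ cover a part of $Y$ of measure at most $(8\sigma)^nC\#\mathcal W/D$. This is at most $w/2$ if $C_0$ is large. Applying (a) to the other pixels gives $1\le(1+\epsilon)(1-w)+w/2$, and the claim follows.

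\textit{Step 3: Random grids.}

The \textit{target grids} are $\sigma\Z^n$ and its successive random coarsenings. Let $\xi$ be uniform in $[0,t)^n$, and let $\Lambda$ be a matrix such that the entries of $\Lambda-\mathrm{Id}$ are uniform in $[-\frac1{2n},\frac1{2n}]$. The \textit{domain grids} are the images under $\Lambda$ of the grid $\xi+t\Z^n$ and its successive random coarsenings. All random choices are independent. We have $|z|/2\le|\Lambda z|\le2|z|$. Meshes and weights in domain grids are measured before $\Lambda$ is applied. Faces of the two initial grids are called \textit{fine}.

Almost surely the restriction of $h$ to each fine domain face is transverse to each fine target face. Let $\tau$ be an $(n-j)$-face of a target grid that misses $h(\partial I^n)$. For a domain $j$-face $\alpha$ let $\langle\alpha,\tau\rangle$ be the number of points of $\alpha\cap h^{-1}(\tau)$ modulo $2$. This number is additive under subdivision. For a domain $(j+1)$-face $\gamma$, the set $\gamma\cap h^{-1}(\tau)$ is a compact one-dimensional manifold. It has an even number of boundary points, which means that
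\begin{equation}\label{eq:stokes}
\langle\partial\gamma,\tau\rangle=\langle\gamma,\partial\tau\rangle,
\end{equation}
where $\partial$ stands for the sum over all facets.

Let $1\le j\le n-1$. A pair $(a,e)$ of a fine domain $j$-face and a fine target $(n-j)$-face is \textit{incident} if $a$ meets $h^{-1}(e)$. There are at most $Ct^{-n}$ incident pairs. An incident pair is \textit{marked} if $j\le n-2$, or if $j=n-1$ and $e$ is wild. By Step 2, at most $C\epsilon t^{-n}$ pairs with $j=n-1$ are marked.

A \textit{slice of type $j$} is the product $H\times H'\cong\R^n$ of the affine hulls of a fine domain $j$-face and a fine target $(n-j)$-face. It \textit{survives} at mesh $u$ if $H$ and $H'$ are unions of faces of the $u$-grids. Given $\Lambda$ and $\xi$, this has probability
\[
p_j(u)=(t/u)^{n-j}(\sigma/u)^j=L^j(t/u)^n.
\]
Whether or not the slice survives, the coins for the $n$ coordinate directions along it define nested grids on it. These grids are independent of survival, which is decided by the coins for the other directions. Let $X$ consist of the centres of the products $a\times e$ of the marked pairs in the slice. Let $W_u^j$ be the resulting total weight at mesh $u$, summed over all slices of type $j$. Applying Lemma \ref{lem:packing} in each slice, conditionally on the grids of mesh at most $\sigma$, we obtain
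\begin{equation}\label{eq:upper}
t^n\sum_{u\in\mathcal U}\sum_{j=1}^{n-1}L^j\,\E W^j_u\le C(\epsilon L^{n-1}+L^{n-2}).
\end{equation}

\textit{Step 4: There are many good cubes.}

Fix $u\in\mathcal U$. A cube $R$ of the target $u$-grid is \textit{good} if
\begin{itemize}
\item[(i)] $h^{-1}(R)$ contains a vertex of the domain $u$-grid,
\item[(ii)] all vertices of $R$ are free,
\item[(iii)] $R$ misses $h(\partial I^n)$,
\item[(iv)] $\langle\alpha,e\rangle=0$ for every tame edge $e$ contained in an edge of $R$ and every $(n-1)$-face $\alpha$ of the domain $u$-grid.
\end{itemize}
We show that the expected number of good cubes is at least $u^{-n}/C$.

Condition on the target grid. Let $R^-$ be the cube concentric with $R$ of side $u/2$, and put $\mu_R=u^{-n}\vol(Y\cap R^-)\le1$. If $f(P)$ meets $R^-$, then $h(P)\subseteq R$. So by (a) there is a set $\Omega\subseteq h^{-1}(R)$ of measure $\mu_Ru^n/2$. Let $N$ be the number of vertices of the domain $u$-grid in $\Omega$. Given $\Lambda$, these vertices form a uniform random translate of $u\Lambda\Z^n$, so $\E N\ge\mu_R/C$. For $z\in\Z^n\setminus\{0\}$ the density of $\Lambda z$ is at most $(n/|z|)^n$ and is supported in $\{x:|z|/2\le|x|\le2|z|\}$. The sum of these densities over $z$ is therefore bounded by $C$, and
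\[
\E N(N-1)\le Cu^{-n}\int_\Omega\sum_{z\ne0}\mathbb P(x+u\Lambda z\in\Omega)\,\mathrm dx\le C\mu_R^2.
\]
By the Cauchy--Schwarz inequality, (i) has probability at least $\mu_R/C$.

Now fix $y\in Y$ off the hyperplanes of the fine target grid, and let $R$ be the random cube containing it. Then $y\in R^-$ with probability $2^{-n}$. Each corner of $R$ is uniformly distributed on $(u/\sigma)^n$ fine vertices $v$, all with $D_v\subseteq N_{2u}(y)$. By (b), it fails to be free with probability at most $2^n\eta$. So with probability at least $2^{-n}-4^n\eta=2^{-n-1}$ we have both $y\in R^-$ and (ii). Integrating over $y$, we find that the expected number of cubes with (i) and (ii) is at least $u^{-n}/C$.

The boundary of $I^n$ is covered by $Cu^{1-n}$ dyadic cubes of side $u$. The image of each under $h$ has diameter at most $CLu$. So at most $CL^nu^{1-n}\le Cu^{-n}/C_1$ cubes violate (iii).

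Suppose that $R$ satisfies (iii) and that (iv) fails for $e$ and $\alpha$. Since $e$ is tame, $h^{-1}(e)$ consists of closed curves of diameter at most $Dt$. Each of them crosses the affine hull $H$ of $\alpha$ an even number of times. As $\langle\alpha,e\rangle=1$, some curve meets both $\alpha$ and $H\setminus\alpha$. Hence there is an incident pair $(a,e)$ whose slice survives and for which $a$ is within distance $CDt$ of a wall of the $u$-grid on $H$. For a given incident pair this has probability at most $p_{n-1}(u)\cdot CDt/u$, and each pair affects at most $2^n$ cubes. The expected number of such cubes is thus at most
\[
CL^{2n-1}(t/u)\,u^{-n}\le Cu^{-n}/C_1.
\]
Choosing $C_1$ large completes this step.

\textit{Step 5: Each good cube produces weight at least one.}

Let $R$ be good. Call a face $\tau$ of $R$ of codimension $j$ \textit{active} if $\langle\alpha,\tau\rangle=1$ for some $j$-face $\alpha$ of the domain $u$-grid. By (i) the cube $R$ is active, and by (ii) its vertices are not. Let $\tau$ be an active face of maximal codimension $j\le n-1$, and let $\mathcal C$ be the finite, nonempty set of all $\alpha$ with $\langle\alpha,\tau\rangle=1$. By \eqref{eq:stokes} and maximality, each $(j+1)$-face of the domain $u$-grid has an even number of facets in $\mathcal C$. Join two members of $\mathcal C$ if they are facets of a common $(j+1)$-face, and let $\mathcal C'$ be a connected component. It has the same evenness property.

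Sum this property over the $(j+1)$-faces between two neighbouring parallel $j$-planes of the grid. Facets outside the two planes are counted twice. So the numbers of members of $\mathcal C'$ in the two planes have the same parity. Since $j<n$ and $\mathcal C'$ is finite, each $j$-plane can be moved step by step to one that contains no member. Hence every $j$-plane contains an even number of members. In particular $j\ge1$, and each $\alpha\in\mathcal C'$ has a partner $\alpha'\in\mathcal C'\setminus\{\alpha\}$ in its own plane. By connectedness their centres have distance at most $u\,\#\mathcal C'$.

The cubes $\alpha\times\tau$ and $\alpha'\times\tau$ lie in the same surviving slice. Both are occupied, where for $j=n-1$ we use (iv). So $\alpha\times\tau$ has weight at least $1/\#\mathcal C'$, and the weights of these cubes for $\alpha\in\mathcal C'$ add up to at least one.

Each $\tau$ is a face of at most $2^n$ cubes $R$. Step 4 and the independence of weights and survival now give
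\[
u^{-n}\le C\sum_{j=1}^{n-1}p_j(u)\,\E W_u^j=Cu^{-n}t^n\sum_{j=1}^{n-1}L^j\,\E W^j_u.
\]
Multiply by $u^n$, sum over $u\in\mathcal U$ and use \eqref{eq:upper} to obtain \eqref{eq:goal}.
\end{proof}

We apply the lemma on the dyadic cubes that cover unstable values most efficiently.

\begin{proof}[Proof of Theorem \ref{thm:sard}]
After scaling, $|f(x)-f(x')|\le\omega(|x-x'|)$. The numbers $L_k=2^k\omega(2^{-k})$ are nondecreasing, and \eqref{eq:int} says that $\sum_kL_k^{1-n}=\infty$.

Suppose that $\vol Z(f)>0$. By Lebesgue's density theorem there are $\rho_0>0$ and a compact set $Y_0\subseteq Z(f)$ of positive measure such that $\vol(N_\rho(y)\setminus Z(f))\le\eta\rho^n$ for all $y\in Y_0$ and $\rho\le\rho_0$. Fix $k_0$ with $\omega(2^{-k_0})\le\rho_0$. Define $b_k>0$ by
\[
(2^{-k}b_k)^n=\max_P\vol(f(P)\cap Y_0),
\]
where $P$ runs through the dyadic cubes of side $2^{-k}$. By subadditivity $b_k$ is nondecreasing. Also $b_k\le L_k$, because $\diam f(P)\le2^{-k}L_k$.

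Let $k_0\le k\le k'$ with $b_{k'}^n\le2b_k^n$, and let $P$ attain the maximum for $k$. Rescale $P$ to $I^n$ and divide the target by $2^{-k}b_k\le\rho_0$. Lemma \ref{lem:key} then applies to the rescaled set $f(P)\cap Y_0$ with
\[
K=k'-k,\qquad L=L_{k'}/b_k,\qquad\epsilon=(b_{k'}/b_k)^n-1.
\]
Divide its conclusion by $L_{k'}^{n-1}$. Since $\epsilon\, b_k^{1-n}\le C(b_k^{1-n}-b_{k'}^{1-n})$, we get
\begin{equation}\label{eq:block}
(k'-k+1)L_{k'}^{1-n}\le C\big(b_k^{1-n}-b_{k'}^{1-n}\big)+CL_{k'}^{-1/2}b_k^{3/2-n}.
\end{equation}

Split $\{k_0,\dots,N\}$ into the maximal intervals $[k,k']$ on which both $p=\lfloor n\log_2b_i\rfloor$ and $q=\lfloor\log_2L_i\rfloor$ are constant. On each interval, $\sum_{i=k}^{k'}L_i^{1-n}$ is at most $2^{n-1}$ times the left-hand side of \eqref{eq:block}. The first terms on the right add up to at most $Cb_{k_0}^{1-n}$. The second term is at most $C2^{-q/2}2^{-p(n-3/2)/n}$. Each pair $(p,q)$ occurs at most once, and $p$ and $q$ are bounded below, so the sum of the second terms is also bounded independently of $N$. This contradicts $\sum_kL_k^{1-n}=\infty$.
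\end{proof}

\section{Admissibility is Necessary}\label{sec:sharp}

We first prove the converse of Theorem \ref{thm:sard} and then turn the resulting map into a game.

\begin{lemma}\label{lem:tubes}
Let $n\ge2$ and let $\omega$ be a modulus for which the integral in \eqref{eq:int} is finite. Then there is an $\omega$-continuous map $f:I^n\to\R^n$ with $\vol Z(f)>0$.
\end{lemma}

\begin{proof}
\textit{Step 1: A tree of thin tubes.}

The only \textit{box} of generation $0$ is $I^n$. A box of generation $k$ has two children, obtained by halving it in coordinate direction $k+1$ modulo $n$. Its sides have length $\ell_k=2^{-\lfloor k/n\rfloor}$ or $\ell_k/2$. Let $z_B$ be the centre of the box $B$. Let $p_B$ be the centre of its parent, with $p_{I^n}=(\frac12,\dots,\frac12,0)$, and let $E_B$ be the segment $[p_B,z_B]$. Then $p_B$ is the centre of a facet of $B$, and $E_B$ lies in the hyperplane that halves $B$. If $B$ has a parent, then $E_B$ lies in its interior. It follows that the segments of two different boxes meet only if the boxes are siblings or parent and child.

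For small $\delta>0$ let $w_k$ be the largest integer power of two not exceeding $\delta\ell_k^2/\omega(\ell_k)$. By concavity of $\omega$,
\[
w_{k+1}/w_k\in\{1,\tfrac12,\tfrac14\},\qquad w_k\le\ell_k/100,\qquad\omega(w_k)\ge\delta\ell_k/2,
\]
and $\ell_k/w_k\le2\ell_K/w_K$ for $k\le K$. Below, $k$ is always the generation of $B$. Let $W$ be the union, over all boxes $B$, of $\partial B$ and the closed $18w_k$-neighbourhood of $E_B$. Then
\[
\vol W\le C\sum_k2^k\ell_kw_k^{n-1}\le C\delta^{n-1}\sum_k\big(\ell_k/\omega(\ell_k)\big)^{n-1}.
\]
The last series converges by assumption. Fix $\delta$ such that $\vol W<1$.

For $K\ge0$ we define a finite tree $\mathcal T_K$. Start with $I^n$, and repeatedly add both children of each box present that has generation less than $K$ and is not contained in $W$. For $B\in\mathcal T_K$ let $J_B$ be the cube with centre $z_B$ and side $2w_k$. Let $T_B$ be the tube with axis $E_B$ and cross-section $[-w_k,w_k]^{n-1}$ that joins the cube $J$ of the parent to $J_B$. The tube of $I^n$ starts on $\partial I^n$. Both $T_B$ and $J_B$ lie in $B$.

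The sets $T_B\cup J_B$ of two siblings are disjoint. Those of a parent and a child meet only in an end of the child's tube. All other pairs are disjoint as well. Indeed, let $B,B'\in\mathcal T_K$ be such a pair, of generations $k\le k'$. Their segments are disjoint, are parallel to coordinate axes and have endpoints in $(\ell_{k'}/4)\Z^n$. So their distance is at least $\ell_{k'}/4$. If the two sets met, this distance would be at most $2w_k$. The parent of $B'$ would then have diameter at most $16w_k$ and lie in $W$, contradicting $B'\in\mathcal T_K$.

\textit{Step 2: Maps $f_K$ on the tubes.}

Outside the tubes and the cubes $J_B$ we let $f_K$ be the identity. Choose a piecewise linear map $\phi_B:[-1,1]^{n-1}\to\partial B\cup E_B$ as follows. It equals $z_B$ for $|\zeta|\ge\frac12$, and it runs along $E_B$ to $p_B$ as $|\zeta|$ decreases to $\frac14$. It maps $\{|\zeta|\le\frac14\}$, with the boundary collapsed to $p_B$, onto $\partial B$ with degree $-1$. Here the cross-section is oriented as the facet of $J_B$ at which $T_B$ ends. Up to translation and scaling there are finitely many pairs $(B,E_B)$, and we make one choice for each.

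Put $\chi(\zeta)=\max\{0,2|\zeta|-1\}$. For $x\in T_B$ with cross-sectional coordinate $w_k\zeta$ define
\[
f_K(x)=\phi_B(\zeta)+\chi(\zeta)(x-z_B).
\]
This is the identity on the lateral boundary of $T_B$, and $f_K(T_B)\subseteq B\cap W$.

\textit{Step 3: Extension to the cubes $J_B$.}

Write $x=z_B+w_k\xi$ with $\xi\in[-1,1]^n$. The values already prescribed on $\partial J_B$ have the form
\begin{equation}\label{eq:junction}
f_K(x)=\psi_B(\xi)+\chi_B(\xi)(x-z_B).
\end{equation}
Here $(\psi_B,\chi_B)$ equals $(\phi_B,\chi)$ on the end of $T_B$. It equals $(\phi_{B'}+\chi\cdot(z_B-z_{B'}),\chi)$ on the end of the tube of a child $B'$, and $(z_B,1)$ elsewhere.

Suppose that $B$ has children $B_0,B_1$ in $\mathcal T_K$. Then $\psi_B$ takes values in the polyhedron
\[
X_B=\partial B_0\cup\partial B_1\cup E_{B_0}\cup E_{B_1}\subseteq W,
\]
which is homotopy equivalent to a wedge of two $(n-1)$-spheres. The homology class of $\psi_B$ is $-[\partial B]+[\partial B_0]+[\partial B_1]=0$. For $n\ge3$ the Hurewicz theorem shows that $\psi_B$ is null-homotopic in $X_B$. For $n=2$ turn the picture so that $T_B$ arrives from below. Let $\gamma_1$ and $\gamma_0$ be the counterclockwise loops around the right and the left child, based at $z_B$. Going counterclockwise around $\partial J_B$, the bottom, right and left sides give $(\gamma_1\gamma_0)^{-1}$, $\gamma_1$ and $\gamma_0$. So $\psi_B$ is again null-homotopic.

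By simplicial approximation, $\psi_B$ therefore has a Lipschitz extension $[-1,1]^n\to X_B$. If $B$ is a leaf of $\mathcal T_K$, we take instead a Lipschitz extension into the convex set $B$. In both cases we arrange that $\psi_B(\xi)=\psi_B(\xi/|\xi|)$ for $|\xi|\ge\frac12$. Put $\chi_B(\xi)=\max\{0,2|\xi|-1\}\chi_B(\xi/|\xi|)$ and define $f_K$ on $J_B$ by \eqref{eq:junction}. Wherever $\chi_B\ne0$, the value of $\psi_B$ is $z_B$ or lies on the segment of a child. Thus $f_K(J_B)\subseteq B$, and $f_K(J_B)\subseteq W$ unless $B$ is a leaf. Up to translation and scaling there are finitely many extension problems, and again we fix one solution for each.

\textit{Step 4: The limit map.}

The map $f_K$ is continuous, and on $T_B$ and $J_B$ it has Lipschitz constant at most $C\ell_k/w_k$. Hence it is $C\ell_K/w_K$-Lipschitz on $I^n$. The maps $f_K$ and $f_{K+1}$ differ only on tubes and cubes of generations $K$ and $K+1$, so $|f_{K+1}-f_K|\le2\ell_K$. Therefore $f_K$ converges uniformly to a map $f$ with $|f-f_K|\le C\ell_K$. If $w_{K+1}<|x-x'|\le w_K$, then
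\[
|f(x)-f(x')|\le C\ell_K\le C\delta^{-1}\omega(w_{K+1})\le C\delta^{-1}\omega(|x-x'|).
\]
Since $f$ is bounded, it is $\omega$-continuous.

Let $y\in I^n\setminus W$. Then $f(y)=y$. The box $B$ of generation $K$ that contains $y$ is a leaf of $\mathcal T_K$, and $f_K^{-1}(y)\subseteq\{y\}\cup J_B$. The point $y$ contributes $+1$ to the degree of $f_K$ on $B$ over $y$. The cube $J_B$ contributes $-1$, because on $\partial J_B$ the map $f_K$ is linearly homotopic to $\psi_B$ within $W$. So the degree is zero. By Hopf's theorem, $f_K|_{\partial B}$ extends to a map $B\to\R^n\setminus\{y\}$. After a radial retraction the extension stays within distance $\max_B|f_K-y|$ of $y$, and this number tends to zero as $K\to\infty$. Replacing $f_K$ on $B$ by the extension, we obtain maps that miss $y$ and converge uniformly to $f$. Thus $I^n\setminus W\subseteq Z(f)$.
\end{proof}

Our second main result is the converse of Theorem \ref{thm:main} and of Corollary \ref{cor:generic}(ii).

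\begin{theorem}\label{thm:sharp}
Let $A\ge2$ and let $\omega$ be a modulus that is not admissible. Then there are a game $(Q,r)$ with constant rates and $\omega$-continuous rewards and a number $\delta>0$ with the following property. For all constant rates $q$ with $|q|<\delta$, the set
\[
\{c:\ |c|<\delta\text{ and }(Q+q,r+c)\text{ is not essential}\}
\]
has positive measure. In particular, for every $\kappa<\delta$ the non-essential shifts have positive measure in $\Theta$.
\end{theorem}

\begin{proof}
For $i\le n$ let $Q_{iS2}=3$, let $Q_{iSa}=1$ for $a\ne2$, and let $Q_{Sia}=2$ for all $a$. All other off-diagonal rates are zero. Put $k=n$ if $S\ge3$ and $k=2$ if $S=2$, and let $T=\{(i,2):i\le k\}$. For a map $f:\PS\to\R^k$ to be chosen, let $r_{i1}=0$, let $r_{i2}=f_i$ for $i\le k$, and let all other rewards be $-1$. We use Lemma \ref{lem:criterion} with $d\equiv1$.

For strategies supported on $d$ and $T$, equation \eqref{eq:stat} reads $2m_S-m_i-2m_i\pi_{i2}=0$ for $i\le n$. At the uniform distribution this nonsingular linear system has the solution $\pi_{i2}=\frac12$. If $S=2$ we also fix $\pi_{22}=\frac12$. Hence there are a cube $P$ around the uniform distribution and a $\delta>0$ such that, for $m\in P$ and $|q|<\delta$, equation \eqref{eq:stat} for the rates $Q+q$ has a solution $\pi(m)$ whose support is exactly $d$ and $T$.

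In the game $(Q+q,r+c)$ the value $V^d$ is linear in $c^d$ and does not depend on $m$ or $f$. After decreasing $\delta$, we have $g_{ia}<0$ for all $(i,a)\notin T$ with $a\ne1$ whenever $|q|,|c|<\delta$. Moreover,
\[
g_T(m)=f(m)-y(c),
\]
where $y(c)+c_T$ is a linear function of $c^d$.

Now choose an $\omega$-continuous map $f:P\to\R^k$ with $|f|<\delta/2$ and $\vol Z(f)>0$. For $S\ge3$ we rescale the map of Lemma \ref{lem:tubes}. For $S=2$ the quotient $\omega(t)/\sqrt t$ is bounded away from zero on $(0,1]$, and we rescale Hilbert's $\frac12$-H\"older curve onto a square. Every point is avoidable for this curve, because a polygonal approximation misses the point after a small generic translation. Extend $f$ to $\PS$ by composing it with the Euclidean projection onto $P$.

For each $q$, the set of $c$ with $|c|<\delta$ and $y(c)\in Z(f)$ has positive measure, as one sees by fixing a small $c^d$ and varying $c_T$. For such a $c$ pick $m\in P$ with $f(m)=y(c)$. Then $(m,\pi(m))$ is a stationary equilibrium. Replace $f$ by an arbitrarily close continuous map $f'$ that misses $y(c)$. An equilibrium $(m',\pi')$ of the new game with $\pi'$ near $\pi(m)$ would put positive weight on $d$ and $T$. By \eqref{eq:opt} it would satisfy $f'(m')=y(c)$, which is impossible. So $(m,\pi(m))$ is not essential. The last claim of the theorem follows from Fubini's theorem.
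\end{proof}

We close by evaluating the criterion for some classes of rewards, assuming $A\ge2$. The conclusion of Theorem \ref{thm:main} holds for Lipschitz rewards and any number of states. It holds for all $\alpha$-H\"older rewards with $\alpha<1$ if and only if $S=2$ and $\alpha>\frac12$. In particular, it does not extend to all continuous rewards. Finally, it holds for all rewards whose modulus near zero is $t\log^p(1/t)$, where $p\ge0$, if and only if $p(S-2)\le1$. For instance, the log-Lipschitz class, which contains entropic terms such as $m_i\log m_i$, is admissible exactly for $S\le3$.

\end{document}
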